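# Short proofs of the lifting and tilting theorems for cyclic group facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aráoz, Evans, Gomory and Johnson gave two general constructions of facets for master cyclic group polyhedra. One combines a facet for a subgroup containing the right-hand side with a zero-rhs facet for the quotient, under a condition on the element of order two. The other tilts a normalized facet of a master knapsack polytope. We prove both theorems directly from the definition of a facet, without the subadditive characterizations. The first proof is an average over cosets. It works for finite abelian groups and also gives the exact condition needed on elements of order two. The second merges terms of a solution, and does not require the tilting parameter to be nonzero.

## 1. Introduction

### 1.1. Motivation

Take an integer program with integral data,

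$$\min\{cx \mid Ax=b,\ x\ge 0 \text{ and integer}\},$$

and an $m\times m$ basis $B$ of $A$. If the basic variables are allowed to be negative, the constraints reduce to one equation in the finite abelian group $\mathbb Z^m/B\mathbb Z^m$. Valid inequalities for this equation are cutting planes for the program. Gomory [5] showed that its facets can be read from a *master* polyhedron, which has a variable for every nonzero group element. Constructions that turn known facets into facets of larger master polyhedra are therefore of interest.

Aráoz, Evans, Gomory and Johnson [2] gave two such constructions: the *0lifting* theorem ([2], Theorem 3.4, restated as Theorem A.1) and the *Tilt* theorem ([2], Theorem 5.2, with its zero-rhs version, Theorem 5.4). Either can be regarded as the main theorem of that paper, so we prove both in full.

The proofs in [2] rest on the characterizations of facets as extreme rays of subadditive cones, due to Gomory [5] for groups and to Aráoz [1] for knapsacks. Each proof first places the new vector in the cone and then establishes the rank of its additive relations. Later work gives other ways to transfer facets [3, 6], but we know of no simpler proof of these two theorems.

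We work with the solutions of the group equation themselves. This removes both characterization theorems and every check of complementarity. In addition:

- For 0lifting, validity becomes immediate. One averaging identity, used twice, replaces the telescoping argument and the comparison of null spaces in Appendix A of [2].
- For Tilt, validity reduces to solutions with at most one term in the knapsack range. This replaces Lemma 5.1 of [2], whose full proof is deferred there to a web supplement.

Apart from basic polyhedral theory, we use only Lemmas 2.1 and 4.1, each proved below in a few lines.

### 1.2. Structure of paper

Section 2 sets up the master group problem. Section 3 proves the 0lifting theorem and then determines when its hypothesis can be dropped. Section 4 sets up the master knapsack problem, and Section 5 proves the tilting theorems. Sections 4 and 5 do not depend on Section 3.

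## 2. The master group problem

Let $G$ be a nontrivial finite abelian group, let $G^+=G\setminus\{0\}$, and let $r\in G$. A *solution* of $(G,r)$ is a nonempty list $(g_1,\dots,g_m)$ of elements of $G^+$ with sum $r$. Repetitions are allowed, and we identify the list with the vector

$$x=e_{g_1}+\dots+e_{g_m}\in\mathbb R^{G^+}.$$

The *master group polyhedron* $P(G,r)$ is the convex hull of the solutions. For the cyclic group $C_n=\{0,\dots,n-1\}$, it is the polyhedron written $P(C_{n,r})$ in [2]. When $r=0$, every solution has at least two terms.

Appending $|G|$ copies of any element of $G^+$ to a solution gives another solution. Hence $P(G,r)$ is full dimensional, and every valid inequality $\pi x\ge\gamma$ has $\pi\ge0$. The facets other than non-negativity constraints can thus be scaled to read $\pi x\ge1$. As in Theorem A.1 of [2], these are the facets we consider, and we denote them simply by $\pi$. We always set $\pi_0=0$.

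The *weight* of a solution $x$ is $\pi x$. We call $\pi$ *valid* if every solution has weight at least $1$, and we call a solution *$\pi$-tight* if its weight is $1$. Since the hyperplane $\pi x=1$ misses the origin,

$$\pi \text{ is a facet}\iff \pi\text{ is valid and the $\pi$-tight solutions span }\mathbb R^{G^+}. \tag{2.1}$$

This test and the next lemma are standard and go back to [5].

**Lemma 2.1.** *Let $\pi$ be a facet of $P(G,r)$. Then*

1. *every $g\in G^+$ occurs in a $\pi$-tight solution, and*
2. *$\pi_g+\pi_h\ge\pi_{g+h}$ for all $g,h\in G$.*

*Proof.* Part 1 follows from (2.1). Part 2 is clear if one of $g,h,g+h$ is zero. Otherwise, take a tight solution containing $g+h$ and replace that term by the two terms $g,h$. By validity, the weight does not decrease. □

## 3. Facets from a subgroup and its quotient

### 3.1. Lifting with the right-hand side in the kernel

Let $N$ be a subgroup of $G$ with $\{0\}\ne N\ne G$, and let $r\in N$, possibly zero. Write $H=G/N$, with quotient map $\phi:G\to H$. Given a facet $\pi$ of $P(N,r)$ and a facet $\sigma$ of $P(H,0)$, define

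$$\lambda_g=\begin{cases}\pi_g & \text{if } g\in N,\\ \sigma_{\phi(g)} & \text{if } g\notin N.\end{cases} \tag{3.1}$$

Call an element $h\in H$ of order two *isolated* if

$$\sigma_h+\sigma_i>\sigma_{h+i}\qquad\text{for all } i\in H\setminus\{0,h\}.$$

As recounted in [2], the first lifting of this kind is due to Gomory [5], who used a special facet, and the role of elements of order two was noticed by Gastou [4]. The theorem of [2] is the case $G=C_n$, $H=C_d$ of the following. Its hypothesis says that $d$ is odd or $d/2$ is not isolated.

**Theorem 3.1 (0lifting).** *If no element of $H$ is isolated, then the vector $\lambda$ in (3.1) is a facet of $P(G,r)$.*

*Proof.* A solution of $(G,r)$ with all terms in $N$ has weight at least $1$, by the validity of $\pi$. In any other solution, the terms outside $N$ map to a solution of $(H,0)$, so these terms alone have weight at least $1$. Thus $\lambda$ is valid.

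Let $V$ be the span of the $\lambda$-tight solutions. We must show that $e_g\in V$ for all $g\in G^+$. For $g\in N^+$ this follows from (2.1) applied to $\pi$. For $h\in H^+$, put

$$u_h=\frac1{|N|}\sum_{\phi(g)=h}e_g .$$

Let $(h_1,\dots,h_m)$ be $\sigma$-tight, so $m\ge2$. Its *lifts* are the tuples $(g_1,\dots,g_m)$ with $\phi(g_j)=h_j$ and sum $r$. They are all $\lambda$-tight. Any $m-1$ entries of a lift may be chosen freely in their cosets, and they determine the remaining entry. Averaging over all lifts therefore gives

$$u_{h_1}+u_{h_2}+\dots+u_{h_m}\in V .$$

The $\sigma$-tight solutions span $\mathbb R^{H^+}$, so every $u_h$ lies in $V$. If $m\ge3$, we may also fix $g_1=g$, and each other entry still runs uniformly over its coset. Averaging now gives

$$e_g+u_{h_2}+\dots+u_{h_m}\in V .$$

Call $h$ *long* if it occurs in a $\sigma$-tight solution with at least three terms. We have shown that $e_g\in V$ whenever $\phi(g)$ is long.

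Suppose that $h=\phi(g)\neq0$ is not long. Then $(h,-h)$ is $\sigma$-tight by Lemma 2.1, so $e_g+e_{r-g}\in V$. If $h\ne-h$, then $-h$ is long, since otherwise every $\sigma$-tight solution would satisfy $x_h=x_{-h}$, contrary to (2.1). Hence $e_{r-g}\in V$, and so $e_g\in V$.

The case $h=-h$ cannot occur. As $h$ is not isolated, Lemma 2.1 gives $\sigma_h+\sigma_i=\sigma_{h+i}$ for some $i\ne0,h$. Replacing $h+i$ by $h,i$ in a $\sigma$-tight solution would show that $h$ is long. □

### 3.2. Isolated elements

This subsection is not needed for the theorems of [2]. On empirical grounds, [2] suggests that its hypothesis cannot be weakened for cyclic groups. The proof above leads to an exact criterion, which confirms this apart from one family.

**Theorem 3.2.** *The vector $\lambda$ in (3.1) is a facet of $P(G,r)$ if and only if $\pi_{r-2g}=0$ for every $g\in G$ such that $\phi(g)$ is isolated.*

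*Proof.* The preceding proof shows that $\lambda$ is valid, and that $e_g\in V$ for every $g\in G^+$ whose image is not isolated.

Let $h=\phi(g)$ be isolated. A $\sigma$-tight solution containing $h$ has no term $i\ne h$, because replacing $h,i$ by $h+i$ would give a solution of weight less than $1$. Since $2\sigma_h\ge1$, it must be $(h,h)$. By Lemma 2.1, $(h,h)$ is indeed tight.

If $\pi_{r-2g}=0$, then $(g,g,r-2g)$ is $\lambda$-tight, where the last term is omitted if it is zero. As $r-2g\in N$, we get $e_g\in V$. This proves sufficiency.

Now suppose $\pi_{r-2g}>0$. By Lemma 2.1, $Z=\{a\in N\mid\pi_a=0\}$ is a subgroup, and the cosets $g+Z$ and $r-g+Z$ are disjoint subsets of $\phi^{-1}(h)$. Take a $\lambda$-tight solution that meets $\phi^{-1}(h)$. Its terms outside $N$ map to a $\sigma$-tight solution, which is $(h,h)$, and its other terms lie in $Z$. So it has exactly two terms outside $N$, and their sum lies in $r+Z$. It follows that every $\lambda$-tight solution has equally many terms in $g+Z$ and in $r-g+Z$. By (2.1), $\lambda$ is not a facet. □

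**Corollary 3.3.** *In (3.1), let $G=C_{kd}$, $N=\{0,d,\dots,(k-1)d\}$ and $r=sd$. Suppose that $d$ is even and $d/2$ is isolated. Then $\lambda$ is a facet if and only if $k$ is even, $s$ is odd, and $(\pi_d,\pi_{2d},\dots,\pi_{(k-1)d})=(1,0,1,\dots,0,1)$.*

*Proof.* The criterion says that the subgroup $Z$ contains $(s-1-2t)d$ for every integer $t$. Since $Z\ne N$, this holds exactly when $k$ is even, $s$ is odd, and $Z$ consists of the even multiples of $d$. In that case Lemma 2.1 makes $\pi$ constant on the odd multiples. This constant is the least weight of a solution, which is $1$. □

*Example 3.4.* For the facet $\sigma=\frac16(2,4,3,2,4)$ of $P(C_6,0)$, listed as Z11 in [2], the element $3$ is isolated. Nevertheless, taking $k=2$ and $s=1$ gives the facet $\frac16(2,4,3,2,4,6,2,4,3,2,4)$ of $P(C_{12},6)$.

## 4. The master knapsack problem

A *partition* of $r$ is a list of positive integers with sum $r$, again identified with its vector of multiplicities. The *master knapsack polytope* $P(K_r)\subset\mathbb R^r$ is the convex hull of the partitions. It lies in the hyperplane $\sum ix_i=r$ and contains the $r$ linearly independent partitions $(i,1,\dots,1)$, so its dimension is $r-1$.

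We call $\rho\in\mathbb R^r$ a *normalized facet* if $\rho x\ge1$ defines a facet of $P(K_r)$ and

$$\rho\ge0,\qquad \rho_r=1,\qquad \rho_z=0\ \text{ for some } z\in\{1,\dots,r-1\}.$$

This is the normalization assumed in Theorems 5.2 and 5.4 of [2]. We need only the following analogue of Lemma 2.1.

**Lemma 4.1.** *Let $\rho$ be a normalized facet of $P(K_r)$. Then*

1. *the $\rho$-tight partitions span a space of dimension $r-1$,*
2. *every $k\in\{1,\dots,r\}$ occurs in a $\rho$-tight partition, and*
3. *$\rho_i+\rho_j\ge\rho_{i+j}$ whenever $i,j\ge1$ and $i+j\le r$.*

*Proof.* The facet has dimension $r-2$ and its affine hull misses the origin, which gives part 1. The span is therefore the hyperplane $\sum(\rho_i-i/r)x_i=0$, in which $x_z$ has a nonzero coefficient. If $k$ occurred in no tight partition, this hyperplane would be $x_k=0$. Then $k=z$ and $\rho_i=i/r$ for $i\ne z$, so a partition containing $z$ would have weight less than $1$. This proves part 2. For part 3, replace $i+j$ by $i,j$ in a tight partition. □

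## 5. Group facets by tilting

### 5.1. Nonzero right-hand side

Let $\rho$ be a normalized facet of $P(K_r)$, and let $n>r$. Call the elements $1,\dots,r$ of $C_n$ *small* and the elements $r+1,\dots,n-1$ *large*. Gomory's mixed integer cut is

$$\mu_i=\begin{cases} i/r & \text{for } 0\le i\le r,\\ (n-i)/(n-r) & \text{for } r\le i<n.\end{cases}$$

Following [2], extend $\rho$ by $\rho_i=\mu_i$ for large $i$, and put $\rho_0=0$. For a function $f$ on $C_n$, write

$$\Delta f(i,j)=f_i+f_j-f_{(i+j)\bmod n}.$$

Let $i,j$ be small. If $i+j\le r$, then $\Delta\mu(i,j)=0$. If $i+j>r$, then $\mu_i+\mu_j>1$, so $\Delta\mu(i,j)>0$. We may therefore define

$$\alpha=\max\left(\{0\}\cup\left\{\frac{-\Delta\rho(i,j)}{\Delta\mu(i,j)}\ \middle|\ i,j\text{ small},\ i+j>r\right\}\right). \tag{5.1}$$

Section 5.2 checks that this is the parameter of [2] whenever the latter is positive, as [2] assumes. The dimension count in the proof below is the counterpart, for solutions, of the count of additive relations in [2]. The main saving is in the proof of validity. It uses the familiar operation of merging terms of a solution; see [7] for its use on vertices.

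**Theorem 5.1 (Tilt).** *Let $\rho$ be a normalized facet of $P(K_r)$, extended as above to $C_n$ with $n>r$, and let $\alpha$ be given by (5.1). Then*

$$\pi=\frac{\rho+\alpha\mu}{1+\alpha}$$

*is a facet of $P(C_n,r)$.*

*Proof.* We have $\pi\ge0$, and $\pi_j=\mu_j$ for $j\ge r$. By Lemma 4.1 and (5.1), $\Delta\pi(i,j)\ge0$ for all small $i,j$.

*Validity.* Replacing two small terms of a solution by their sum in $C_n$, or deleting them if that sum is zero, gives a shorter solution of no greater weight. So it suffices to consider a solution with at most one small term. Let $i$ be that term, with $i=0$ if there is none. If $i=r$, the weight is at least $\pi_r=1$. Otherwise, let $D\ge0$ be the sum of $n-j$ over the large terms $j$. Then $D\equiv n-r+i \pmod n$ and $0<n-r+i<n$, so $D\ge n-r$. The large terms have weight $D/(n-r)\ge1$.

*Dimension.* Let $S$ consist of the $\rho$-tight partitions of $r$ and the solutions

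$$e_j+(j-r)e_{n-1},\qquad j\text{ large}.$$

The latter span the $n-r-1$ large coordinates. By Lemma 4.1, $S$ spans a space of dimension $n-2$, and every nonzero element occurs in a member of $S$. Each $x\in S$ has $\rho x=\mu x=1$ and so is $\pi$-tight. By (2.1), it remains to find one $\pi$-tight solution $y$ with $\rho y\ne\mu y$.

If $\alpha=0$, take $y=e_r+ne_z$, where $\rho_z=0$. If $\alpha>0$, let $(i,j)$ attain the maximum in (5.1), and put $k=(i+j)\bmod n$. Then

$$\Delta\rho(i,j)<0=\Delta\pi(i,j)<\Delta\mu(i,j).$$

In particular $\rho_k>0$, so $k\ne0$. Replace $k$ by $i,j$ in a member of $S$. The resulting solution $y$ satisfies $\rho y<1=\pi y<\mu y$. □

*Example 5.2.* Take $r=3$, $\rho=(1,0,1)$ and $n=9$. Only the pair $(2,2)$ gives a positive ratio in (5.1), and $\alpha=5/3$. We obtain $\pi=\frac1{12}(7,5,12,10,8,6,4,2)$, which is facet C31 in [2].

### 5.2. The tilting parameter

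With $k=(i+j)\bmod n$, the parameter in [2] is the maximum $\alpha^*$ of the expressions in the middle column below. In the second row we omit $k=r$, where the expression is undefined; those pairs belong to the first row.

| Range | Expression | $\Delta\mu(i,j)$ when $i+j>r$ |
|---|---|---|
| $1\le i,j,k\le r$ | $\frac rn(\rho_k-\rho_i-\rho_j)$ | $\frac nr$ |
| $1\le i,j\le r<k<n$ | $\frac{r}{n(k-r)}\big[(n-k)-(n-r)(\rho_i+\rho_j)\big]$ | $\frac{n(k-r)}{r(n-r)}$ |
| $1\le i,k\le r\le j<n$ | $\frac rn\big[(\rho_k-\rho_i)\frac{n-r}{n-j}-1\big]$ | $\frac{n(n-j)}{r(n-r)}$ |

The last column follows from $i+j=k+n$ in the first and third rows, and from $i+j=k$ in the second.

The expressions with $i+j\le r$ are at most $0$, by Lemma 4.1. Each of the others equals $-\Delta\rho(i,j)/\Delta\mu(i,j)$. This ratio is at most $\alpha$, because the facet $\pi$ satisfies $\Delta\pi\ge0$ by Lemma 2.1. Conversely, every ratio in (5.1) appears in the first two rows, except those with $k=0$, which are at most $0$. Hence

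$$\alpha=\max\{0,\alpha^*\}.$$

Theorem 5.2 of [2] is thus the case $\alpha>0$ of Theorem 5.1, with the inequality multiplied by $1+\alpha$.

### 5.3. Zero right-hand side

The same argument gives Theorem 5.4 of [2], which is the case $\alpha>0$ of the following.

**Theorem 5.3 (Tilt, zero rhs).** *Let $\rho$ be a normalized facet of $P(K_n)$. Put $\mu_i=i/n$ for $1\le i\le n$, and*

$$\alpha=\max\big(\{0\}\cup\{\rho_{i+j-n}-\rho_i-\rho_j\mid 1\le i,j<n<i+j\}\big),\qquad \pi=\frac{\rho+\alpha\mu}{1+\alpha}.$$

*Then $(\pi_1,\dots,\pi_{n-1})$ is a facet of $P(C_n,0)$.*

*Proof.* By Lemma 4.1 and the choice of $\alpha$, merging two terms with nonzero sum in $C_n$ does not increase the weight of a solution. Repeating this, we reach a solution containing two terms $i$ and $n-i$. By Lemma 4.1 these have weight at least $\pi_n=1$. As $\pi\ge0$, this proves validity.

The one-term partition $(n)$ is $\rho$-tight and is the only partition containing $n$. Let $S$ be the set of all other $\rho$-tight partitions. They are solutions of $(C_n,0)$ with $\rho x=\mu x=1$. By Lemma 4.1 they span a space of dimension $n-2$, and each of $1,\dots,n-1$ occurs in one of them.

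If $\alpha=0$, add $ne_z$ to a member of $S$. If $\alpha>0$ is attained at $(i,j)$, replace $i+j-n$ by $i,j$ in a member of $S$. In both cases we get a $\pi$-tight solution $y$ with $\rho y<\mu y$. It lies outside the span of $S$, and (2.1) applies. □

## References

1. Aráoz, J.: Polyhedral Neopolarities. PhD thesis, University of Waterloo, 1974
2. Aráoz, J., Evans, L., Gomory, R.E., Johnson, E.L.: Cyclic group and knapsack facets. Mathematical Programming, Ser. B **96**, 377–408 (2003)
3. Dash, S., Fukasawa, R., Günlük, O.: On a generalization of the master cyclic group polyhedron. Mathematical Programming, DOI 10.1007/s10107-008-0252-7
4. Gastou, G.: On Faces of Integer Programming Polyhedra. PhD thesis, Yale University, 1982
5. Gomory, R.E.: Some polyhedra related to combinatorial problems. Linear Algebra and its Applications **2**, 451–558 (1969)
6. Köppe, M., Zhou, Y.: All cyclic group facets inject. arXiv:1807.09758 (2018)
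7. Shlyk, V.A.: Vertex structure of master corner polyhedra. arXiv:1104.4569 (2011)
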